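# Extended Trust-Region Problems with a Random Objective: Asymptotically Exact Copositive Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the copositive relaxation of an extended trust-region problem is tight for a typical objective. Let the objective be Gaussian. Suppose that the two ellipsoids have a common feasible centre, and that the constraints other than the unit ball have a common recession direction. We prove that the gap of the copositive relaxation tends to zero as the dimension grows, uniformly over all such constraints and however many linear inequalities there are. The joint range of the objective and the constraints becomes convex in the limit, and an auxiliary convex problem over martingales describes it. The usual Lagrangian relaxation keeps a gap of constant order even for simple lower bounds on the variables. Neither feasibility of the centre nor the recession direction can be dispensed with.

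## 1 Introduction

This paper concerns the extended trust-region problem

$$
\mathrm{(P)}\qquad z^*=\min_{x\in\mathbb R^n}\ \{\,f_0(x):=x^\top Q_0x+2q_0^\top x\ :\ \|x\|^2\le1,\ \ \|Ax\|^2\le1,\ \ Bx\le b\,\},
$$

where $A$ and $B$ have any number of rows. Unless stated otherwise we assume $b\ge0$. The centre is then feasible, as it is when a step is taken from a feasible iterate. The case of one ball is $A=O$.

Bomze, Jeyakumar and Li [3], building on [2], introduced a copositive bound $z^*_{\rm COP}$ that lies between the Lagrangian bound $z^*_{\rm LD}$ and $z^*$. They proved that it is exact when a certain joint range $\Omega\subset\mathbb R^4$ is closed and convex, and they verified convexity for homogeneous problems built from $Z$-matrices; see also [7]. They further showed that both bounds are exact if some eigenvector $v$ for the least eigenvalue of $Q_0$ satisfies $Av=0$, $Bv\le0$ and a sign condition on $q_0^\top v$.

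These criteria ask for a special objective. What happens for a typical one? We fix the constraints and take

$$
Q_0=-G/\sqrt n,\qquad q_0=-hg/\sqrt n. \tag{1}
$$

Here $G$ is drawn from the Gaussian orthogonal ensemble (GOE), $g$ is an independent standard Gaussian vector, and $h\ge0$. The spectrum of $Q_0$ then fills $[-2,2]$. Of the eigenvector condition we keep only the part that does not involve the objective:

$$
\mathrm{(R)}\qquad \text{there is } v\ne0 \text{ with } Av=0 \text{ and } Bv\le0 .
$$

Condition (R) can be checked by linear optimization. For one ball it says that the polyhedron is unbounded. We obtain two groups of results.

- Under (R), the geometric condition of [3] holds asymptotically (Theorem 5.1), and $z^*-z^*_{\rm COP}\to0$ in probability, uniformly in $(A,B,b)$ (Theorem 5.2). We do not claim a zero gap for finite $n$, nor a rate.
- For $A=O$ and $h=0$, the Lagrangian gap vanishes only if a random unit vector is almost feasible (Proposition 6.1). Without (R), or without $b\ge0$, the copositive relaxation can also keep a gap (Examples 6.2 and 6.3).

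Earlier work on random instances looks for regimes in which a semidefinite relaxation is already exact. Examples are problems with few constraints relative to the dimension [4, 16] and problems on the simplex [6]. Here the constraints are arbitrary in number, and the Lagrangian relaxation is in general not exact.

Our tools come from the theory of spin glasses. When the variables range over a product set, the maximum of a Gaussian quadratic form is governed by the Parisi formula [9, 15], which Mourrat [12] rewrote as a supremum over martingales. Chen, Ho and Issa [5] recently proved a joint convexity property of a constrained free energy for vector spins, and combined it with concentration of the overlap. We take this idea from them. Lemmas 2.2 and 2.3 give the version we need, and we claim no novelty for these two lemmas. Synchronizing overlaps with a cascade follows [14] and [11]. To our knowledge, the new points are a martingale formula for convex sets with no product structure, its concavity in the constraint levels, and the resulting exactness.

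Section 2 collects the probabilistic tools. Section 3 recalls the relaxations and introduces the auxiliary convex problem, and Section 4 compares that problem with (P). The main theorems are in Section 5. Section 6 treats the Lagrangian bound and the role of the hypotheses.

## 2 Preliminaries

A GOE matrix of order $d$ is symmetric, with independent centred Gaussian entries of variance $2$ on the diagonal and $1$ above it. Thus $\mathbb E(x^\top Gx)(y^\top Gy)=2(x^\top y)^2$ and $\mathbb E\|G\|=O(\sqrt d)$. Limits are taken along an arbitrary sequence of instances of growing dimension, and in probability for random quantities. We write $x^+$ for the componentwise positive part.

### Strategies

Let $(W_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^d$. A *strategy* is a square-integrable $\mathbb R^d$-valued function $X$ of the path $W$. Let $X_s$ be its conditional expectation given the path up to time $s$, and put $\ell(X)=\mathbb E\,X^\top W_1$. Define a seminorm $[X]$, possibly infinite, as the least $\sigma\ge0$ such that

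$$
\int_t^1\mathbb E\|X-X_s\|^2\,ds\le\tfrac12\sigma^2(1-t)^2\qquad\text{for all }t\in[0,1].
$$

Let $\Gamma$ be the cone of nonnegative nondecreasing step functions on $[0,1]$. For $\gamma\in\Gamma$ put

$$
\mathcal L_\gamma(X)=\ell(X)+\tfrac12\int_0^1\gamma(s)\big(1-s-\mathbb E\|X-X_s\|^2\big)\,ds .
$$

Then $\inf_\gamma\mathcal L_\gamma(X)$ equals $\ell(X)$ if $[X]\le1$, and $-\infty$ otherwise. The functional is affine in $\gamma$, and concave and continuous in $X$. A nonempty bounded closed convex set $\mathcal C$ of strategies is weakly compact, so the minimax theorem gives

$$
\inf_{\gamma\in\Gamma}\max_{X\in\mathcal C}\mathcal L_\gamma(X)=\max\{\ell(X):X\in\mathcal C,\ [X]\le1\}. \tag{2}
$$

Given $\gamma\in\Gamma$ and a Lipschitz function $\phi$, set $\Phi(1,\cdot)=\phi$. Going backwards over the intervals $(s,s')$ on which $\gamma$ is constant, define

$$
\Phi(s,z)=\gamma^{-1}\log\mathbb E\exp\big(\gamma\,\Phi(s',z+W_{s'}-W_s)\big),
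$$

with a plain expectation where $\gamma=0$. The next lemma is the multidimensional form of representations in [1, 12].

**Lemma 2.1.** (a) *With $z_s=W_s+\int_0^s\gamma(t)\omega_t\,dt$ and $\omega$ ranging over bounded progressive processes,*

$$
\Phi(0,0)=\sup_\omega\mathbb E\Big[\phi(z_1)-\tfrac12\int_0^1\gamma\|\omega_s\|^2ds\Big].
$$

(b) *If $\phi(z)=\max_{x\in K}\{x^\top z-\frac c2\|x\|^2\}$ with $K$ compact, then*

$$
\Phi(0,0)=\sup_{X\in K\text{ a.s.}}\Big\{\ell(X)-\tfrac c2\mathbb E\|X\|^2+\tfrac12\int_0^1\gamma\,\mathbb E\|X_s\|^2ds\Big\}.
$$

*If $K$ is convex and $c>0$, a maximizer is $X=\nabla\phi(z_1)$, where $\omega_s=\nabla\Phi(s,z_s)$.*

**Proof.** By uniform approximation, it suffices to prove (a) when $\nabla\phi$ is Lipschitz. Then $\nabla\Phi$ is bounded and Lipschitz in $z$, and $\partial_s\Phi+\frac12(\Delta\Phi+\gamma\|\nabla\Phi\|^2)=0$. By Itô's formula, the expectation in (a) equals

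$$
\Phi(0,0)-\tfrac12\mathbb E\int_0^1\gamma\|\omega_s-\nabla\Phi(s,z_s)\|^2ds .
$$

This proves (a) and identifies an optimal $\omega$. For (b), write $\mathbb E\phi(z_1)$ as a supremum over $X$. Since $\mathbb EX^\top\omega_s=\mathbb EX_s^\top\omega_s$, the best $\omega$ for a given $X$ is $\omega_s=X_s$. If $K$ is convex and $c>0$, the maximizer defining $\phi(z)$ is $\nabla\phi(z)$, which is Lipschitz in $z$. $\Box$

### Cascades

Fix $0=\zeta_0<\zeta_1<\dots<\zeta_k<\zeta_{k+1}=1$ and consider the tree with leaf set $\mathbb N^k$. Label the children of each node of depth $l-1$ by the points of an independent Poisson process with intensity $\zeta_lx^{-1-\zeta_l}dx$ on $(0,\infty)$. Let $w_\alpha$ be the product of the labels on the path to the leaf $\alpha$. The total mass $\bar w=\sum_\alpha w_\alpha$ has an integrable logarithm.

Let $\nu$ be a probability measure whose support $S$ is a finite set of unit vectors. For two points $(y,\alpha)$, $(y',\alpha')$ of $S\times\mathbb N^k$, put $R=y^\top y'$ and let $J$ be the depth of the last common ancestor of $\alpha$ and $\alpha'$.

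Attach to the nodes, the root included, independent centred Gaussian vectors in $\mathbb R^S$ whose law depends only on the depth. Let $H(\cdot,\alpha)$ be their sum along the path to $\alpha$. We call the covariance $\Sigma$ of such a field *admissible*. Admissible covariances form a convex cone. It contains $R^a\pi_J$ for all integers $a\ge0$ and all $0\le\pi_0\le\dots\le\pi_k$. For $\psi:S\to\mathbb R$ put

$$
Z=\sum_{y,\alpha}\frac{w_\alpha}{\bar w}\,\nu(y)\,e^{H(y,\alpha)+\psi(y)},\qquad \mathcal F(\Sigma,\psi)=\mathbb E\log Z .
$$

The bracket $\langle\cdot\rangle$ averages over independent samples, numbered $1,2,\dots$, drawn with probabilities proportional to the terms of $Z$. Inside brackets, $R$ and $J$ refer to samples $1$ and $2$.

We use three standard facts [13, Sections 1.2, 2.3 and 4.2].

**(F1)** Put $\Theta_k=\log\sum_y\nu(y)e^{H(y,\alpha)+\psi(y)}$ and $\Theta_{l-1}=\zeta_l^{-1}\log\mathbb E_le^{\zeta_l\Theta_l}$, where $\mathbb E_l$ integrates the vector at depth $l$. Given the root vector, $\log(\bar wZ)$ has the law of $\Theta_0+\log\bar w$. Hence $\mathcal F(\Sigma,\psi)=\mathbb E\Theta_0$. Gaussian concentration of $\Theta_0$ also gives

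$$
\mathbb E|\log Z-\mathbb E\log Z|\le2\,\mathbb E|\log\bar w|+(\max\operatorname{Var}H)^{1/2}.
$$

**(F2)** $\mathbb E\langle\mathbf 1_{\{J=l\}}\rangle=\zeta_{l+1}-\zeta_l$ for $0\le l\le k$.

**(F3)** Along a segment of admissible covariances with direction $D$, the derivative of $\mathcal F(\cdot,\psi)$ is $\frac12\mathbb E\langle D_{11}-D_{12}\rangle$.

In particular, take $\lambda>0$, $\gamma(s)=\lambda\,\mathbb E\langle\mathbf 1_{\{\pi_J\le s\}}\rangle$ and $\phi(z)=\lambda^{-1}\log\sum_y\nu(y)e^{\lambda y^\top z+\psi(y)}$. Then (F1) and (F2) give

$$
\mathcal F(\lambda^2R\pi_J,\psi)=\lambda\Phi(0,0)-\tfrac12\lambda^2(1-\pi_k). \tag{3}
$$

The one deep result that we quote is Panchenko's synchronization theorem.

**Theorem 2.1** ([14, Theorem 4], with [13, Theorem 2.16]). *Let $(R_{ij})$ and $(\tau_{ij})$, $i,j\ge1$, be random positive semidefinite arrays with unit diagonal. Assume that their joint law is invariant under finite permutations of the indices. Suppose that*

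$$
m\,\mathbb E\,fC_{1,m+1}=\mathbb Ef\;\mathbb EC_{12}+\sum_{i=2}^m\mathbb E\,fC_{1i} \tag{4}
$$

*for every $m\ge2$, every monomial $C_{ij}=R_{ij}^a\tau_{ij}^{a'}$, and every continuous function $f$ of the entries with indices at most $m$. Then almost surely $R_{12}\ge0$, and $R_{12}$ and $\tau_{12}$ are nondecreasing functions of $R_{12}+\tau_{12}$.*

### Concavity in the covariance

The proof of the next lemma uses the $L^2$ argument behind Cordero-Erausquin's matrix-weighted Brascamp–Lieb inequality [8].

**Lemma 2.2.** *Let $\varphi(z)=\log(1+\sum_{i=1}^Ne^{z_i})$, and let $m\in\mathbb R^N$ have positive entries with sum less than one. Let $\xi$ be a log-concave random vector, and let $H$ be an independent centred Gaussian vector with covariance $\Sigma$. Then $\min_\psi\{\mathbb E\varphi(H+\xi+\psi)-m^\top\psi\}$ is a concave function of $\Sigma$.*

**Proof.** By continuity we may assume $\Sigma\succ0$. Let $\psi$ be the minimizer, which exists by coercivity. By Prékopa's theorem, $z=H+\xi+\psi$ has a smooth positive density $e^{-U}$ with $U$ convex.

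Put $p=\nabla\varphi$ and $M=\nabla^2\varphi\succ0$. The derivatives of $\varphi$ at $z$ are the cumulants of a random vertex $e$ of the simplex $\operatorname{conv}\{0,e_1,\dots,e_N\}$ with mean $p$. Every function of $e$ is affine. For a square matrix $T$ with symmetric part $T^s$, write $\hat T=(e-p)^\top T(e-p)$. Then

$$
\sum T_{ij}\partial_{ij}p=\operatorname{Cov}(e,\hat T),\qquad \sum T_{ij}T_{kl}\partial_{ijkl}\varphi=\operatorname{Var}\hat T-2\operatorname{tr}[(T^sM)^2]. \tag{5}
$$

Fix a symmetric matrix $D$ and a vector $c$, and move along the line $(\Sigma+tD,\ \psi+t(c-\frac12\operatorname{diag}D))$. By the heat equation and (5), the second derivative at $t=0$ of the expression being minimized is

$$
\mathbb E\,(Dp-c)^\top M(Dp-c)-\tfrac12\mathbb E\operatorname{tr}[(DM)^2]. \tag{6}
$$

It suffices to find $c$ that makes (6) nonpositive. Indeed, a continuous function of $t$ is concave if at every point it is touched from above by a smooth function whose second derivative there is nonpositive.

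Let $\mu=Me^{-U}$, and give vector fields the inner product $(f,f')=\int f^\top\mu f'\,dz$. For a smooth compactly supported field $f$, let $T$ have columns $T_j=\partial_jf$, and put $Lf=\mu^{-1}\sum_j\partial_j(\mu T_j)$. Two integrations by parts give

$$
(Lf,Lf)=\sum_{i,j}(\partial_iT_j,\partial_iT_j)-\sum_{i,j}\big(T_i,\ \partial_i(\mu^{-1}\partial_j\mu)\,T_j\big).
$$

Insert $\mu^{-1}\partial_j\mu=M^{-1}\partial_jM-(\partial_jU)I$. The first sum and the contribution of $U$ are nonnegative. By (5), what remains is

$$
\mathbb E\Big[\operatorname{Cov}(e,\hat T)^\top M^{-1}\operatorname{Cov}(e,\hat T)-\operatorname{Var}\hat T+2\operatorname{tr}[(T^sM)^2]\Big].
$$

The first two terms cancel because $\hat T$ is affine in $e$. Since $(Dp,Lf)=-\mathbb E\operatorname{tr}(MDMT^s)$, the Cauchy–Schwarz inequality yields

$$
(Dp,Lf)^2\le\tfrac12\,\mathbb E\operatorname{tr}[(DM)^2]\;(Lf,Lf). \tag{7}
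$$

Finally, the fields $Lf$ are dense in the orthogonal complement of the constant fields. To see this, let a square-integrable $f'$ be orthogonal to all of them. Then $Lf'=0$, and $f'$ is smooth by ellipticity. Testing against $\chi^2f'$ for a cutoff $\chi$ gives

$$
\sum_j(\chi\partial_jf',\chi\partial_jf')\le4\|\nabla\chi\|_\infty^2(f',f'),
$$

so $f'$ is constant. Thus (7) bounds the squared distance from $Dp$ to the constants by $\frac12\mathbb E\operatorname{tr}[(DM)^2]$. The nearest constant $c$ makes (6) nonpositive. $\Box$

Returning to the cascade, define

$$
\mathcal F(\Sigma)=\min\Big\{\mathcal F(\Sigma,\psi):\int\psi\,d\nu=0\Big\}.
$$

The minimum exists because $\mathcal F(\Sigma,\psi)\ge\max\psi-\text{const}$. At a minimizer, the first-order condition says that $y$ has law $\nu$ under $\mathbb E\langle\cdot\rangle$.

**Lemma 2.3.** *Let $\Sigma$ and $\Sigma'=\Sigma+D$ be admissible. With the bracket taken at $\Sigma$ and its minimizer,*

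$$
\mathcal F(\Sigma')\le\mathcal F(\Sigma)+\tfrac12\mathbb E\langle D_{11}-D_{12}\rangle .
$$

**Proof.** By (F3) it suffices to show that $\mathcal F(\Sigma)$ is concave. We may omit the factor $1/\bar w$, which contributes a constant.

At each node keep only the $m$ children with the largest labels, in random order. The logarithms of these labels have a density proportional to $\exp(-\zeta_l\sum_iz_i-\max_ie^{-\zeta_lz_i})$, which is log-concave. So the vector $(\log w_\alpha)$ of the truncated tree is log-concave.

Subtract the exponent of one fixed state from all the others. Then Lemma 2.2 applies, with prescribed marginal $\nu\otimes(\text{uniform})$ on the pairs $(y,\alpha)$. The function being minimized is convex and invariant under automorphisms of the tree. Hence $\psi$ may be taken to depend on $y$ only, and the truncated version of $\mathcal F(\Sigma)$ is concave.

As $m\to\infty$, the truncated versions of $\mathcal F(\Sigma,\psi)$ converge monotonically. They are uniformly Lipschitz and coercive in $\psi$, so their minima converge as well. $\Box$

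## 3 Relaxations and an auxiliary convex problem

### Copositive relaxation

Put $c_1(x)=\|x\|$, $c_2(x)=\|Ax\|$ and $c_3(x)=\|(Bx-b)^+\|$. These functions are convex, and they vanish at the origin because $b\ge0$.

In [3] the linear constraints are written as $\|Bx+s-b\|^2\le0$ with slack variables $s\ge0$. The Lagrangian bound dualizes all constraints. The copositive bound is shown in [3, Sections 3 and 4] to equal the bound that dualizes all except $s\ge0$. Minimizing over $s$ gives

$$
z^*_{\rm COP}=\sup_{u\in\mathbb R^3_+}\inf_{x\in\mathbb R^n}\big\{f_0(x)+u_1(c_1(x)^2-1)+u_2(c_2(x)^2-1)+u_3c_3(x)^2\big\}. \tag{8}
$$

For $r\in\mathbb R^3_+$ define

$$
K(r)=\{x:c_j(x)^2\le r_j,\ j=1,2,3\},\qquad V(r)=\max_{K(r)}(-f_0).
$$

Then $z^*=-V(1,1,0)$, and the joint range of [3] is

$$
\Omega=\{(z,\ r_1-1,\ r_2-1,\ r_3):\ r\in\mathbb R^3_+,\ z\ge-V(r)\}.
$$

This set is closed. It is convex exactly when $V$ is concave.

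### The auxiliary problem

For a nonempty compact convex set $K\subset\mathbb R^n$ and $\sigma\ge0$, consider the convex problem

$$
\mathrm{(AP)}\qquad \operatorname{val}(K,\sigma)=\max\{\ell(X):\ X\in K\text{ a.s.},\ [X]\le\sigma\}.
$$

Our deterministic approximation of $V$ is

$$
\bar V(r)=\frac{2\sigma}{\sqrt n}\operatorname{val}(K(r),\sigma),\qquad\text{where }\sigma=\sqrt{r_1+h^2}.
$$

It is nondecreasing and satisfies $0\le\bar V(r)\le2\sigma\sqrt{r_1}$.

**Lemma 3.1.** *The function $\bar V$ is concave on $\mathbb R^3_+$.*

**Proof.** Let $r=t_1r^1+t_2r^2$ be a convex combination. The corresponding parameters satisfy $\sigma^2=t_1\sigma_1^2+t_2\sigma_2^2$, and we may assume $\sigma>0$. Take maximizers $X^1,X^2$ of (AP) and put

$$
X=\mu_1X^1+\mu_2X^2,\qquad \mu_i=t_i\sigma_i/\sigma .
$$

By the Cauchy–Schwarz inequality, $\mu_1+\mu_2\le1$ and $\sum_i\mu_i(r^i_j)^{1/2}\le r_j^{1/2}$. Since each $c_j$ is convex and $c_j(0)=0$, it follows that $X\in K(r)$. Moreover $[X]\le\sum_i\mu_i\sigma_i=\sigma$ and $\sigma\ell(X)=\sum_it_i\sigma_i\ell(X^i)$. $\Box$

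Convexity of $K$ also provides near-maximizers whose law is concentrated.

**Lemma 3.2.** *Let $K$ be a nonempty compact convex subset of the unit ball, and let $\kappa>0$. There is a $K$-valued strategy $X$ with $[X]\le1$ and $\ell(X)\ge\operatorname{val}(K,1)-\kappa/2$, such that $\operatorname{Var}\chi(X)\le\kappa^{-2}$ for every $1$-Lipschitz function $\chi$.*

**Proof.** Let $\mathcal C$ be the set of $K$-valued strategies such that

$$
\|X(W+\eta)-X(W)\|\le\|\dot\eta\|_{L^2}/\kappa\quad\text{a.s.}
$$

for each Cameron–Martin path $\eta$. This set is bounded, closed and convex. Its members satisfy the variance bound, by the Gaussian Poincaré inequality. By (2), it suffices to show that for each $\gamma\in\Gamma$ some member of $\mathcal C$ maximizes $\mathcal L_\gamma(X)-\frac\kappa2\mathbb E\|X\|^2$ over all $K$-valued strategies.

Put $\Lambda(s)=\kappa+\int_0^s\gamma$. Up to a constant, this functional is the one in Lemma 2.1(b) with $c=\Lambda(1)$. So $X=\nabla\phi(z_1)$ is a maximizer.

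The same lemma, started at time $s$ from the point $z$, expresses $\Phi(s,z)$ as the maximum of

$$
z^\top\mathbb EX+\mathbb EX^\top(W_1-W_s)-\tfrac12\Lambda(s)\mathbb E\|X\|^2-\tfrac12\int_s^1\gamma\,\mathbb E\|X-X_t\|^2dt .
$$

This expression is $\Lambda(s)$-strongly concave in $X$. Hence $\nabla\Phi(s,\cdot)$ is $1/\Lambda(s)$-Lipschitz.

Let $\Delta(s)$ be the distance between the solutions $z_s$ driven by $W$ and by $W+\eta$. Then $\Delta'\le(\Lambda'/\Lambda)\Delta+\|\dot\eta\|$, so $(\Delta/\Lambda)'\le\|\dot\eta\|/\kappa$. The two values of $X$ therefore differ by at most $\Delta(1)/\Lambda(1)\le\|\dot\eta\|_{L^2}/\kappa$. $\Box$

## 4 Gaussian quadratic forms over convex sets

The upper bound combines Guerra's interpolation [9] with (2).

**Proposition 4.1.** *Let $K$ be a nonempty compact convex subset of $\{x\in\mathbb R^n:\|x\|\le\rho\}$, and let $\sigma^2=\rho^2+h^2$. Then*

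$$
\mathbb E\max_K(-f_0)\le\big(2\sigma\operatorname{val}(K,\sigma)+3\sigma^2\big)/\sqrt n .
$$

**Proof.** By scaling $K$ and $h$ we may assume $\sigma=1$. Map a finite subset of $K$ to a set $S$ of unit vectors by

$$
y(x)=\big(x,\ h,\ (\rho^2-\|x\|^2)^{1/2}\big).
$$

Extend $(G,g)$ to a GOE matrix $\hat G$ of order $n+2$, so that $\mathbb E[y(x)^\top\hat Gy(x)\mid G,g]=-\sqrt nf_0(x)$. By Jensen's inequality it suffices to bound $\mathbb E\max_Sy^\top\hat Gy$.

Take $\gamma\in\Gamma$ that vanishes on $[0,\pi_0)$ and has values $0<\gamma_1<\dots<\gamma_k$ on the intervals $[\pi_{l-1},\pi_l)$, where $\pi_k=1$. For $\lambda>\gamma_k$ use the cascade with $\zeta_l=\gamma_l/\lambda$, and let $\nu$ be uniform.

The covariance $\frac12\lambda^2(R^2+\pi_J^2)$ exceeds $\lambda^2R\pi_J$ by $\frac12\lambda^2(R-\pi_J)^2$, which vanishes on the diagonal. By (F3) it has the smaller value of $\mathcal F(\cdot,0)$. Evaluating the two sides by (F1) and (3) gives

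$$
\tfrac\lambda2\,\mathbb E\max_Sy^\top\hat Gy-\log|S|+\tfrac\lambda2\int_0^1s\gamma(s)\,ds\le\lambda\Phi(0,0).
$$

Here $\phi(z)\le\max_Sy^\top z$. Apply Lemma 2.1(b), note that $\mathbb E\|Y_s\|^2=1-\mathbb E\|Y-Y_s\|^2$ for $S$-valued $Y$, and let $\lambda\to\infty$. We obtain

$$
\mathbb E\max_Sy^\top\hat Gy\le2\sup_{Y\in S\text{ a.s.}}\mathcal L_\gamma(Y).
$$

The case $\gamma=0$ follows by continuity.

Given $Y$, let $X$ be the conditional expectation of its first $n$ coordinates given the first $n$ coordinates of $W$. Then $X\in K$, $\ell(Y)\le\ell(X)+\sqrt2$, and $\mathbb E\|X-X_s\|^2\le\mathbb E\|Y-Y_s\|^2$. Hence $\mathcal L_\gamma(Y)\le\mathcal L_\gamma(X)+\sqrt2$. Minimize over $\gamma$ using (2), and let the finite subset exhaust a dense subset of $K$. $\Box$

For the lower bound, concentration of the law of a strategy takes the place of product structure.

**Proposition 4.2.** *For $d\to\infty$, let $Y$ be a strategy in $\mathbb R^d$ whose law $\nu$ has a finite support $S$ in the unit sphere. Suppose that*

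(a) *$\operatorname{Var}\chi(Y)\to0$ uniformly over $1$-Lipschitz functions $\chi$;*

(b) *$\int_t^1\mathbb E\|Y-Y_s\|^2ds\le\frac12(1-t)^2+o(1)$ uniformly in $t$.*

*Then a GOE matrix $G$ of order $d$ satisfies $\mathbb E\max_Sy^\top Gy\ge2\ell(Y)-o(\sqrt d)$.*

**Proof.** Fix $\beta\ge1$ and an integer $k\ge\beta^2$. Put $\lambda=\beta\sqrt d$, $\zeta_l=l/(k+1)$ and $\tau=J/k$. List the nonconstant monomials in $(R,\tau)$ as $C^1,C^2,\dots$, and fix $s_j>0$ with $\sum_js_j^2\deg C^j\le1$. With independent centred Gaussian fields $\xi_j$ of covariance $dC^j$, put

$$
H=\tfrac\lambda2\,y^\top Gy+\sum_js_j\xi_j,\qquad \Sigma=\tfrac12\lambda^2R^2+d\sum_js_j^2C^j .
$$

Brackets below refer to $\Sigma$ and its minimizer $\psi$. By Jensen's inequality,

$$
\mathcal F(\Sigma)\le\mathcal F(\Sigma,0)\le\tfrac\lambda2\,\mathbb E\max_Sy^\top Gy+\tfrac d2. \tag{9}
$$

*Step 1: the minimizer is nearly constant.* The first-order condition and a Gaussian change of measure give

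$$
e^{-\psi(y)}=\sum_\alpha\mathbb E\,\frac{w_\alpha e^{H(y,\alpha)}}{\bar wZ}=e^{\Sigma_{11}/2}\sum_\alpha\mathbb E\,\frac{w_\alpha}{\bar wZ^{y,\alpha}} .
$$

Here $Z^{y,\alpha}$ is $Z$ with $H$ shifted by $\Sigma(\cdot,(y,\alpha))$, and the variance $\Sigma_{11}$ is a constant. Replacing $y$ by $y'$ changes the shift by at most $(\beta^2+1)d\|y-y'\|$. So $\psi$ is $(\beta^2+1)d$-Lipschitz, and (a) gives

$$
\mathbb E\langle|\psi|\rangle=\int|\psi|\,d\nu=o(d).
$$

*Step 2: synchronization.* Fix $j$ and $\delta>0$. Let $Z_\pm$, $\psi_\pm$ and $\mathcal F_\pm$ correspond to replacing $s_j$ by $s_j\pm\delta$. As in Step 1, $\mathbb E\langle|\psi_\pm|\rangle=\int|\psi_\pm|\,d\nu=o(d)$. We have

$$
\big\langle\exp(\pm\delta\xi_j+\psi_\pm-\psi-\log Z_\pm+\log Z)\big\rangle=1 .
$$

Using $t^+\le e^t$ and the concentration bound in (F1), we get

$$
\mathbb E\big\langle(\pm\delta\xi_j-\mathcal F_\pm+\mathcal F(\Sigma))^+\big\rangle=o(d).
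$$

Lemma 2.3 gives $\mathcal F_++\mathcal F_--2\mathcal F(\Sigma)\le2\delta^2d$. So the mean distance of $\xi_j$ from a constant is at most $2\delta d+o(d)$. As $\delta$ is arbitrary,

$$
\mathbb E\big\langle|\xi_j-\mathbb E\langle\xi_j\rangle|\big\rangle=o(d).
$$

Let $f$ be as in Theorem 2.1, and evaluate $\xi_j$ at the first sample. Gaussian integration by parts gives

$$
\mathbb E\langle f\xi_j\rangle=s_jd\;\mathbb E\Big\langle f\Big(\sum_{i=1}^mC^j_{1i}-mC^j_{1,m+1}\Big)\Big\rangle,\qquad \mathbb E\langle\xi_j\rangle=s_jd\,\mathbb E\langle1-C^j_{12}\rangle .
$$

Hence (4) holds up to $o(1)$. Given any subsequence, pass to a further one along which the arrays $(R_{ij},\tau_{ij})$ converge in law. Theorem 2.1 applies to the limit.

In the limit, $J$ is uniform on $\{0,\dots,k\}$ by (F2). The conditional laws of $R$ given $J=0,\dots,k$ are carried by consecutive subintervals of $[0,1]$. Their means $\pi_l$ therefore satisfy $0\le\pi_0\le\dots\le\pi_k\le1$, and

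$$
\mathbb E\langle(R-\pi_J)^2\rangle\le\frac1{k+1}+o(1). \tag{10}
$$

*Step 3: comparison with a linear field.* Let $\Sigma'=\lambda^2R\pi_J$ have minimizer $\psi'$, and define $\gamma$, $\phi$ and $\Phi$ from $\psi'$ as in (3). In Lemma 2.3 the terms $C^j$ contribute a nonpositive amount, so

$$
\mathcal F(\Sigma')\le\mathcal F(\Sigma)+\tfrac{\lambda^2}2\Big(\pi_k-\tfrac12-\tfrac12\mathbb E\langle\pi_J^2\rangle+\tfrac12\mathbb E\langle(R-\pi_J)^2\rangle\Big).
$$

We have $\int_0^1s\gamma(s)\,ds=\frac\lambda2(1-\mathbb E\langle\pi_J^2\rangle)$. Together with (3), (9) and (10), this gives for large $d$

$$
\lambda\Phi(0,0)-\tfrac\lambda2\int_0^1s\gamma(s)\,ds\le\tfrac\lambda2\,\mathbb E\max_Sy^\top Gy+d. \tag{11}
$$

Partition the sphere into at most $(6\beta^2)^d$ cells of diameter at most $\beta^{-2}$. The argument of Step 1 shows that $\psi'$ is $\beta^2d$-Lipschitz. Keeping only the cell of $Y$ in the sum that defines $\phi$ gives

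$$
\lambda\phi(z)\ge\lambda Y^\top z+\psi'(Y)+\log\nu(\text{cell of }Y)-\beta^{-2}\lambda\|z\|-d .
$$

Use this in Lemma 2.1(a) with $\omega_s=Y_s$. We have $\mathbb E\psi'(Y)=0$ and $\mathbb E\|z_1\|\le\sqrt d+\lambda$, and the entropy of the cell is at most $d\log(6\beta^2)$. So the left side of (11) is at least

$$
\lambda\mathcal L_\gamma(Y)-d\log(6\beta^2)-3d .
$$

By (b) and $\gamma\le\lambda$, we have $\mathcal L_\gamma(Y)\ge\ell(Y)-o(\sqrt d)$. Therefore

$$
\liminf_{d\to\infty}\ d^{-1/2}\Big(\tfrac12\mathbb E\max_Sy^\top Gy-\ell(Y)\Big)\ge-\frac{4+\log(6\beta^2)}\beta .
$$

Let $\beta\to\infty$. $\Box$

## 5 Asymptotic tightness of the copositive relaxation

### The geometric condition

By Lemma 3.1, replacing $V$ with $\bar V$ in the description of $\Omega$ gives a convex set. Under (R), this replacement has a vanishing effect.

**Theorem 5.1.** *There is a universal sequence $\varepsilon_n\to0$ with the following property. For all $A$, $B$ and $b\ge0$ satisfying* (R), *all $h\ge0$ and all $r\in\mathbb R^3_+$,*

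$$
\mathbb E\,|V(r)-\bar V(r)|\le\varepsilon_n\,(r_1+h^2).
$$

**Proof.** By scaling we may assume $r_1+h^2=1$. It suffices to prove convergence to zero along an arbitrary sequence of data. Gaussian concentration gives $\operatorname{Var}V(r)\le2/n$, and Proposition 4.1 gives $\mathbb EV(r)\le\bar V(r)+3/\sqrt n$. It remains to bound $\mathbb EV(r)$ from below.

Take $X$ from Lemma 3.2 with $K=K(r)$ and $\kappa=n^{1/4}$. With $v$ from (R), choose a constant $\theta\ge0$ such that $X'=X+\theta v$ has $\mathbb E\|X'\|=\sqrt{r_1}$. Then $\|X'\|\le3$. The shift leaves $\ell$, the seminorm and the variance bound unchanged, and it does not increase $c_2$ or $c_3$.

Since $\operatorname{Var}\|X'\|\le n^{-1/2}$, with probability tending to one $\|X'\|$ is within $n^{-1/8}$ of $\sqrt{r_1}$. On this event $(X',h)$ is within $n^{-1/8}$ of the unit sphere of $\mathbb R^{n+1}$. Shrinking $X'$ towards the origin if necessary shows that $(X',h)$ is also within $n^{-1/8}$ of $K(r)\times\{h\}$.

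Take a finite $1/n$-net of the set of unit vectors within $2n^{-1/8}$ of $K(r)\times\{h\}$. Let $Y$ be a point of the net nearest to $(X',h)$. Then $\mathbb E\|Y-(X',h)\|^2\to0$. So $Y$ satisfies the hypotheses of Proposition 4.2, and $\ell(Y)=\ell(X)+o(\sqrt n)$.

Extend $(G,g)$ to a GOE matrix $\hat G$ of order $n+1$. Its quadratic form at $(x,h)$ equals $-\sqrt nf_0(x)$ plus a centred term that does not depend on $x$. Since $\mathbb E\|\hat G\|=O(\sqrt n)$, Proposition 4.2 yields

$$
\mathbb EV(r)\ge2\ell(X)/\sqrt n-o(1)\ge\bar V(r)-o(1).\qquad\Box
$$

### Vanishing of the gap

**Theorem 5.2.** *Fix $h\ge0$ and let the objective be given by* (1). *For every $\varepsilon>0$,*

$$
\sup_{A,B,b}\ \mathbb P\big(z^*-z^*_{\rm COP}>\varepsilon\big)\longrightarrow0\qquad(n\to\infty),
$$

*where the supremum runs over all data with $b\ge0$ that satisfy* (R). *Both values equal $-\bar V(1,1,0)+o(1)$.*

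**Proof.** Theorem 5.1 gives $z^*=-\bar V(1,1,0)+o(1)$, and $z^*_{\rm COP}\le z^*$ always holds. We prove, without using (R), that

$$
z^*_{\rm COP}\ge-\bar V(1,1,0)-o(1). \tag{12}
$$

Let $1/\varepsilon$ be an integer and put $\mathbf 1=(1,1,1)$. The constants $C$ and $C'$ below depend only on $h$.

Taking weak limits of maximizers of (AP) shows that $\bar V(1,1,t)\to\bar V(1,1,0)$ as $t\downarrow0$. Multiplying $(B,b)$ by a positive number changes neither side of (12). So we may assume $\bar V(\mathbf 1)\le\bar V(1,1,0)+\varepsilon$.

By Lemma 3.1, $\bar V$ has an affine majorant $u_0+u^\top r$ that touches it at $\mathbf 1$. Since $\bar V$ is nonnegative, $u_0\ge0$ and $u\ge0$. Also $u_0+u^\top\mathbf 1\le2\sqrt{1+h^2}$.

Consider the event that $\|q_0\|\le2h$ and that $V\le\bar V+\varepsilon$ on the finite grid $\varepsilon\mathbb Z^3\cap[0,\varepsilon^{-2}]^3$. By Proposition 4.1 and Gaussian concentration, its probability tends to one, uniformly in the data. Write $r(x)=(c_j(x)^2)_{j\le3}$. On this event, rounding $r(x)$ up to the grid gives

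$$
-f_0(x)\le u_0+u^\top r(x)+C\varepsilon\qquad\text{whenever }\max_jc_j(x)\le1/\varepsilon .
$$

For any other $x$, put $t=\varepsilon\max_jc_j(x)>1$. Then $c_j(x/t)\le c_j(x)/t\le1/\varepsilon$, and so

$$
-f_0(x)=-t^2f_0(x/t)+2(t-1)q_0^\top x\le u^\top r(x)+t^2(u_0+C\varepsilon)+4ht\,c_1(x).
$$

Combining the two cases, for all $x\in\mathbb R^n$ we have

$$
-f_0(x)\le u_0+C'\varepsilon+(u+C'\varepsilon\mathbf 1)^\top r(x).
$$

The multiplier $u+C'\varepsilon\mathbf 1$ in (8) now gives $z^*_{\rm COP}\ge-\bar V(\mathbf 1)-3C'\varepsilon$. This proves (12). $\Box$

**Remark 5.1 (A long vector in place of a recession direction).** Suppose only that some $v$ with $\|v\|>1$ satisfies $\|Av\|\le1$ and $Bv\le b$. In the proof of Theorem 5.1 at $r=(1,1,0)$, before rescaling, take $X'=(1-\theta)X+\theta v$. The mean norm reaches $1$ for some $\theta\le2/(1+\|v\|)$, and $\ell(X')=(1-\theta)\ell(X)$. With (12), the same argument gives

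$$
z^*-z^*_{\rm COP}\le\frac{4\sqrt{1+h^2}}{1+\|v\|}+o(1).
$$

This applies, for instance, to a box that is large compared with the trust region.

## 6 The Lagrangian gap and the role of the hypotheses

**Proposition 6.1 (Copositive versus Lagrangian relaxation).** *Let $A=O$, $h=0$ and $b\ge0$, and assume* (R). *Let $K$ be the feasible set of* (P), *and put $\delta=\mathbb E\operatorname{dist}(g/\sqrt n,K)^2$. Then*

$$
\delta-o(1)\le z^*_{\rm COP}-z^*_{\rm LD}\le2\sqrt\delta+o(1).
$$

**Proof.** Restricting the Lagrangian to $s=b-Bx$ shows that it is bounded below only if $Q_0+u_1I\succeq0$. Its value at $x=0$, $s=b$ is at most $-u_1$. Dualizing the ball alone attains the resulting bound. So $z^*_{\rm LD}=\min\{\lambda_{\min}(Q_0),0\}\to-2$.

For a $K$-valued strategy $X$,

$$
2\ell(X)/\sqrt n=\mathbb E\|X\|^2+1-\mathbb E\|X-W_1/\sqrt n\|^2\le2-\delta .
$$

Conversely, let $X$ be the projection of $W_1/\sqrt n$ onto $K$. Projection is $1$-Lipschitz, so $\mathbb E\|X-X_s\|^2\le1-s$. Also $\ell(X)/\sqrt n\ge1-\sqrt\delta$. Thus $2-2\sqrt\delta\le\bar V(1,1,0)\le2-\delta$, and Theorem 5.2 completes the proof. $\Box$

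For the bounds $x_i\ge-c/\sqrt n$ with fixed $c\ge0$, we have $\delta\ge\mathbb E((g_1-c)^+)^2>0$. The Lagrangian gap then stays bounded away from zero, while the copositive gap vanishes.

**Example 6.1 (Polyhedral cones).** Let $A=O$ and $b=0$. Let $\Pi$ be the projection onto the cone $\{x:Bx\le0\}\neq\{0\}$, and put $\vartheta=\mathbb E\|\Pi(g)\|^2/n$. Then

$$
z^*=-2\sqrt{\vartheta(1+h^2)}+o(1).
$$

Indeed, every feasible strategy has $\ell(X)\le\mathbb E\|\Pi(W_1)\|\le\sqrt{\vartheta n}$. For the converse, the Jacobian of $\Pi$ is almost everywhere an orthogonal projector. Its mean squared Frobenius norm is therefore $\mathbb E\operatorname{div}\Pi(g)=\mathbb E\,g^\top\Pi(g)=\vartheta n$. By the Poincaré inequality, the projection $X$ of $\Pi(W_1)/\sqrt{\vartheta n}$ onto the unit ball has $[X]\le1$. Since $\operatorname{Var}\|\Pi(g)\|\le1$, it also has $\ell(X)=\sqrt{\vartheta n}-O(1)$.

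For the orthant with $h=0$ this recovers the value $-\sqrt2$, known from [10].

**Example 6.2 (Condition (R) cannot be omitted).** Let $A=O$, $h=0$ and $\rho=12/13$. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Let the linear constraints describe a polytope that contains $0$, lies inside the body

$$
\{(y,t):0\le t\le5(\rho-\|y\|)\},
$$

and is within Hausdorff distance $o(1)$ of it. Example 6.1 with $\vartheta=1$, after scaling, gives

$$
\max_{\|y\|\le s}\big(-f_0(y,t)\big)=2s\sqrt{s^2+t^2}+o(1).
$$

This holds uniformly for bounded $(s,t)$, because $\|Q_0\|$ is bounded in probability.

On the body, $\|y\|\ge\rho^2$ implies $\|x\|\le\rho$. Hence $\|y\|\,\|x\|\le\rho^2$ at every feasible point, and $z^*\ge-2\rho^2-o(1)$.

Now take $(s,t)=(\rho,0)$ and $(s,t)=(\rho/2,5\rho/2)$. Up to $o(1)$, these give points of the polytope with objective values $-2\rho^2$ and $-\frac12\sqrt{26}\,\rho^2$, and with squared norms at most $\rho^2$ and $\frac{13}2\rho^2$. With weights $32/33$ and $1/33$, the mean squared norm is at most $168/169+o(1)$. Averaging the expression in (8) over the two points gives

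$$
z^*_{\rm COP}\le-2\rho^2-0.01+o(1).
$$

**Example 6.3 (The condition $b\ge0$ cannot be omitted).** Let $A=O$ and $h=0$, and impose $x_i\ge1/(4\sqrt n)$ for all $i$. Condition (R) holds. Every feasible strategy satisfies

$$
\ell(X)\le\mathbb E\|W_1^+\|-\frac{\sqrt n}{4\sqrt{2\pi}} .
$$

Proposition 4.1 and concentration therefore give $z^*\ge-1.22-o(1)$.

On the other hand, the infimum in (8) is finite only if $Q_0+u_1I$ is copositive. By Example 6.1 this forces $u_1\ge\sqrt2-o(1)$. At the point with all coordinates equal to $1/(4\sqrt n)$, the objective is $o(1)$ and the squared norm is $1/16$. Hence

$$
z^*_{\rm COP}\le-\tfrac{15}{16}\sqrt2+o(1)\le-1.32+o(1).
$$
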